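\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\epsilon}
\newcommand{\T}{\intercal}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sO}{\mathsf{O}}
\newcommand{\Prune}{\operatorname{Prune}}

\title{Hamiltonian learning of bosonic Gaussian states:\\ a quantum--classical gap in the degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

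\begin{document}
\maketitle

\begin{abstract}
We ask how many copies of a Gibbs state are needed to learn a quadratic bosonic Hamiltonian whose interaction graph is unknown and has large degree. The Hamiltonian matrix acts on $m$ modes, has at most $\Delta$ nonzero blocks per row, and has its spectrum in a fixed interval $[a,b]\subset(0,\infty)$. For large $\Delta$, $m\ge\Delta^4$ and $\eps\le1/\Delta$, we prove that learning every coupling to precision $\eps$ takes
\[
\Delta^2/\eps+1/\eps^2
\]
copies, up to a factor $O(\ln^2m)$. The corresponding rate for classical Gaussian graphical models is $\Delta/\eps+1/\eps^2$, so the quantum problem can be harder by a factor of the degree, up to logarithms. The lower bound allows arbitrary collective measurements. The upper bound needs only heterodyne detection, and its running time is a polynomial whose exponent is independent of degree and temperature. At small constant precision our two bounds are quadratic and cubic in $\Delta$, whereas the classical rate is linear. If all edges have strength at least $\kappa$, the same algorithm finds the graph from $O((\Delta^2+\kappa^{-2})\ln^2m)$ copies, which is optimal up to a logarithm for $\kappa\le1/\Delta$.
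\end{abstract}

\section{Introduction}

Recovering a Hamiltonian from its thermal state is the quantum counterpart of learning a graphical model. For spin systems of bounded degree, the quantum theory has come close to the classical one. Sample-efficient algorithms~\cite{AAKS} were followed by time-efficient ones, first at high temperature~\cite{HKT} and then at every fixed temperature~\cite{BLMT,CAN}. The interaction graph can now be learned as well, at high temperature~\cite{LTW} and, on lattices, at every fixed temperature~\cite{Ber}. All these works have to cope with the fact that quantum Gibbs states are not Markov random fields. It is natural to ask whether this only complicates the proofs, or whether it changes the amount of data that is needed.

Gaussian models are a good place to ask, because the classical answer is known. If the precision matrix has $\Delta$ nonzero entries per row and spectrum in a fixed interval, Ren, Sun, Zhang and Zhou~\cite{RSZZ} showed that $O((\Delta/\eps+1/\eps^2)\ln m)$ samples determine all its entries to precision $\eps$, and that this rate is optimal.

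The quantum problem was introduced by Fanizza, Rouz\'e and Stilck Fran\c{c}a~\cite{FRS}. Assuming bounded temperature, squeezing, displacement and degree, they learn a quadratic bosonic Hamiltonian on a known graph from $\eps^{-2-o(1)}\ln m$ heterodyne samples, and they learn the graph at a similar cost. Their local inversion method compensates for the missing Markov property by inverting the covariance matrix on large neighborhoods. As a result, their sample bounds grow at least as fast as $\Delta^{\Omega(\Delta)}$, and their graph search takes time $m^{f(\Delta)}$ with $f$ superexponential. They left lower bounds open, and asked in particular how these would differ from the classical ones.

Later work on Gaussian states has concentrated on states without sparsity. The sample complexity of tomography in trace distance is known~\cite{CFG}. For bosonic states whose temperature is bounded below it has the classical order, even with single-copy measurements~\cite{CMMP}. Rubin~\cite{Rub} determined the cost of learning a dense quadratic fermionic Hamiltonian in Frobenius norm, which is polynomial in $m$.

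In this work we answer the question of~\cite{FRS}: for sparse Hamiltonians, the quantum and classical rates are different. Fix any spectral interval, let $\Delta$ be large and let $m\ge\Delta^4$. For $\eps\le1/\Delta$ we show that the quantum rate is $\Delta^2/\eps+1/\eps^2$, up to logarithms of $m$. At $\eps=1/\Delta$ this is $\Delta^3$ copies, against $\Delta^2$ classical samples. The rate is attained in polynomial time from heterodyne data, so entangled measurements gain at most logarithmic factors in this range. For larger $\eps$, up to a small constant, we still prove a separation, but our bounds do not match.

Two ideas underlie the proofs. For the lower bound, we show that weakly coupled baths can exactly cancel the effect of an edge that lies two steps away from them. This is impossible in a Markov field. Two steps are enough to reach about $\Delta^2$ sites, and over that many sites the baths can be hidden. For the upper bound, we alternate a debiasing step with a convex program. We follow the error as a sum of two parts, one small in operator norm and one that contracts in Frobenius norm. No neighborhood is ever enumerated.

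\section{Notations and Background}

We use the conventions of~\cite{FRS}. The quadratures $R=(X_1,P_1,\dots,X_m,P_m)^\T$ obey $[R_j,R_k]=i\Omega_{jk}$. A real symmetric $2m\times2m$ matrix $H>0$ and a vector $t$ define the state $\rho(t,H)\propto e^{-(R-t)^\T H(R-t)}$. Twice its covariance matrix is
\begin{equation}\label{eq:Gamma}
\Gamma(H)=i\Omega\coth(iH\Omega).
\end{equation}
Heterodyne detection of $\rho(t,H)$ returns a sample of $\mathcal N(t,(\Gamma(H)+I)/2)$.

Schatten norms are written $\|\cdot\|_p$, so that $\|\cdot\|_\infty$ is the operator norm, and $\langle X,Y\rangle=\tr X^\dagger Y$. We view a $2m\times2m$ matrix $X$ as an array of $2\times2$ blocks and let $|X|_{ij}$ be the Frobenius norm of block $(i,j)$. We set
\[
\|X\|_{\max}=\max_{i,j}|X|_{ij},\qquad \|X\|_{\rm sum}=\sum_{i,j}|X|_{ij},\qquad \|X\|_{\rm row}=\max_i\sum_j|X|_{ij}.
\]
Then $\sum_j|X|_{ij}^2\le2\|X\|_\infty^2$, and $\|X\|_\infty\le\|X\|_{\rm row}$ for Hermitian $X$. The set $\sE=\{(i,j):|H|_{ij}\ne0\}$ contains the diagonal, and its other elements are the edges of the interaction graph. The map $P_\sE$ sets all blocks outside $\sE$ to zero.

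\begin{defi}
Fix $0<a<b$. For $2\le\Delta\le m$, the class $\cS(m,\Delta)$ consists of the real symmetric $H$ with $aI\le H\le bI$ and at most $\Delta$ nonzero blocks in each row.
\end{defi}

The learner knows $a$, $b$ and $\Delta$. The letters $c,C$ denote positive constants that depend only on $a,b$ and may change between occurrences. The same holds for constants in $O(\cdot)$ and $\Omega(\cdot)$. The spectral assumption expresses bounded temperature and squeezing. If the symplectic eigenvalues of $H$ lie in $[d_{\min},d_{\max}]$ and its Williamson matrix has norm at most $s_0$, as in~\cite{FRS}, one can take $a=d_{\min}/s_0^2$ and $b=d_{\max}s_0^2$.

\subsection{Relation to Gaussian graphical models}\label{sec:relation}

A real symmetric $m\times m$ matrix $K>0$ defines the hopping Hamiltonian $H_K=\frac12K\otimes I_2$. By~\eqref{eq:Gamma},
\[
\Gamma(H_K)=(2g(K)+I)\otimes I_2,\qquad g(z)=\frac1{e^z-1}.
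\]
Hence $\rho(0,H_K)$ is a mixture of coherent states whose mean is drawn from $\mathcal N(0,g(K)\otimes I_2)$. Every measurement on $N$ copies can therefore be simulated from $2N$ samples of $\mathcal N(0,g(K))$. A classical graphical model has $g(z)=1/z$ in place of the Bose function. Statistical models in which some other function of the covariance is structured have been studied, for instance in~\cite{Bat,Zwi}. Our lower bound uses the fact that the Bose function is not rational.

In the other direction, every $H$ is an average of precision matrices:
\begin{equation}\label{eq:avg}
H=\E_u\,\Theta_u(H),\qquad \Theta_u(H):=(\Gamma(H)+iu\Omega)^{-1},
\end{equation}
where $\E_u$ is the uniform average over $u\in[-1,1]$. After a change of variable, this is the integral formula behind the continuity bounds of~\cite{FRS}. We use it to build an estimator.

\section{Results}

The sample complexity of a task is the least number of copies with which some measurement solves it, for every $H\in\cS(m,\Delta)$, with probability at least $2/3$. The graph is unknown unless we say otherwise.

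\begin{thm}[Sample complexity of Gaussian Hamiltonian learning]\label{thm:main}
Let $\Delta\ge\Delta_0(a,b)$ and $m\ge\Delta^4$. Up to a factor $O(\ln^2m)$, the sample complexity of finding $\hat H$ with
\begin{itemize}
\item $\|\hat H-H\|_{\max}\le\eps$ is $\Delta^2/\eps+1/\eps^2$, for $\eps\le1/\Delta$;
\item $\|\hat H-H\|_\infty\le\eps$ is $\Delta^2/\eps^2$, for $\eps\le1/\sqrt\Delta$.
\end{itemize}
\end{thm}

This follows at once from Theorems~\ref{thm:lower} and~\ref{thm:upper} below. Table~\ref{tab} compares the entrywise bounds with the classical ones.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & $\eps\le\Delta^{-2}$ & $\Delta^{-2}\le\eps\le\Delta^{-1}$ & $\Delta^{-1}\le\eps\le\eps_0$\\
\midrule
Classical rate~\cite{RSZZ} & $1/\eps^2$ & $1/\eps^2$ & $\Delta/\eps$\\
Quantum lower bound & $1/\eps^2$ & $\Delta^2/\eps$ & $\Delta^2/\eps$\\
Quantum upper bound & $1/\eps^2$ & $\Delta^2/\eps$ & $\Delta^3$\\
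\bottomrule
\end{tabular}
\caption{Samples needed for entrywise precision $\eps$, for large $\Delta$ and $m\ge\Delta^4$. Powers of $\ln m$ are omitted.}\label{tab}
\end{table}

\begin{thm}[Lower bound]\label{thm:lower}
For all $0<a<b$ there are $c,\eps_0,\Delta_0>0$ such that the following holds for $\Delta\ge\Delta_0$, $m\ge\Delta^4$ and $\eps\le\eps_0$. The sample complexity of achieving $\|\hat H-H\|_{\max}\le\eps$ is at least
\begin{equation}\label{eq:lower}
c\left(\frac{\Delta^2}{\eps\,(1+\eps\ln^4\Delta)}+\frac{\ln m}{\eps^2}\right).
\end{equation}
That of achieving $\|\hat H-H\|_\infty\le\eps$ is at least $c\,\Delta^2/(\eps^2(1+\eps^2\ln^4\Delta))$. Both bounds hold for hopping Hamiltonians with $t=0$.
\end{thm}

The first term of~\eqref{eq:lower} is needed even to decide, for one specified pair of modes, whether $|H|_{ij}=0$ or $|H|_{ij}>2\eps$.

\paragraph{Proof sketch:} Take a chain of three modes and couple its last mode to five bath modes with strength about $\sqrt\eps$. We show that a change of order $\eps$ at the first two modes can be offset by retuning the baths, so that the covariance of the chain stays exactly the same. We realize the three modes as the uniform superpositions over layers of $2$, $q$ and $q^2$ sites, with $q$ of order $\Delta$. The change at the first mode is then an edge. Each bath mode is spread over $q^2$ sites, which are placed at random among many idle ones and attached to the last layer by a random sparse graph. These couplings have size $\sqrt\eps/q$, and a second moment computation shows that they go unnoticed until about $q^2/\eps$ copies are available. Random sparse blocks with small entries and large norm were used by Cai and Zhou~\cite{CZ} for classical operator norm lower bounds. The cancellation is what transfers their effect to a single entry.

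\begin{thm}[Upper bound]\label{thm:upper}
Let $H\in\cS(m,\Delta)$, let $t$ be arbitrary and let $\eps,\delta\in(0,1/2)$. Heterodyne detection of
\[
N=O\Big(\Big(\Delta^3\ln m+\frac{\Delta^2}{\eps}+\frac1{\eps^2}\Big)\ln\frac m\delta\Big)
\]
copies of $\rho(t,H)$ yields $\hat H$ with $\|\hat H-H\|_{\max}\le\eps$, with probability at least $1-\delta$. For $\|\hat H-H\|_\infty\le\eps$ it suffices to take $N=O((\Delta^3\ln m+\Delta^2/\eps^2)\ln(m/\delta))$. The postprocessing takes $O(Nm^2)+\mathrm{poly}(m,\ln(1/\eps))$ arithmetic operations, and the degree of this polynomial is an absolute constant.
\end{thm}

For small degrees, the term $\Delta^3\ln m$ can be replaced by $e^{O(\ln^2\Delta)}$; see Remark~\ref{rem:small}.

\paragraph{Proof sketch:} Given a guess $G$, we debias each precision matrix in~\eqref{eq:avg}, as in~\cite{JvdG}, and average over $u$. This is a Newton step. Newton's method was used for Hamiltonian learning in~\cite{HKT}, where high temperature guarantees a good starting point. Here there is none. We therefore write the error of $G$ as a part of operator norm $s$ plus a part of squared Frobenius norm $\mu$, where initially $\mu$ is of order $m$. The Newton remainder is positive semidefinite and quadratic in the error, so the second part contributes a matrix of \emph{trace} $O(\mu)$. After we prune to a sparse matrix, this contribution has trace norm $O(\sqrt\Delta\,\mu)$. We then minimize the strongly convex free energy, as in~\cite{AAKS}, with a penalty centered at the pruned matrix. This leaves a squared Frobenius error $O(s\sqrt\Delta\,\mu)$. Entrywise noise $\eta$ sustains $s\approx\Delta\eta$, so $\mu$ contracts once $\eta\le c\Delta^{-3/2}$. When $\mu$ has become negligible, a final Newton step has entrywise error $O(\eta+\Delta^2\eta^2)$.

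\medskip
The term $\Delta^2/\eps$ is caused by unknown weak edges. It disappears when the graph is given, and there is no such term in graph learning.

\begin{thm}[Learning the graph, and learning on a known graph]\label{thm:graph}
Let $H\in\cS(m,\Delta)$, let $t$ be arbitrary and let $\kappa,\eps,\delta\in(0,1/2)$. The following tasks can be solved with probability at least $1-\delta$, by heterodyne detection and postprocessing in fixed polynomial time.
\begin{enumerate}
\item[(i)] If $|H|_{ij}\ge\kappa$ on every edge, the graph is found from $O((\Delta^2+\kappa^{-2})\ln m\,\ln(m/\delta))$ copies.
\item[(ii)] If the graph is given, $\|\hat H-H\|_{\max}\le\eps$ is achieved with $O((\Delta^2\ln m+\eps^{-2})\ln(m/\delta))$ copies.
\end{enumerate}
For large $m$ and small $\kappa$, the sample complexity of task (i) is $\Omega(\kappa^{-2}\ln m)$.
\end{thm}

\subsection{Comments and future directions}

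\begin{itemize}
\item We do not determine the entrywise rate for $\eps>1/\Delta$. At small constant precision, the exponent of $\Delta$ lies between $2$ and $3$. We also do not know whether the term $\Delta^2$ in Theorem~\ref{thm:graph} is needed.
\item The constants depend on $a$ and $b$, and we make no attempt to optimize them. In particular, we do not remove the dependence on the condition number, as~\cite{MVL} does classically. It would be interesting to see how the gap closes as the temperature grows with $\Delta$.
\item The hard instances have couplings of several sizes, the largest of order $\Delta^{-1/2}$. Narrower classes of Hamiltonians may have different rates.
\end{itemize}

\section{Methods}

Sections~\ref{sec:gadget}--\ref{sec:lowerproof} prove the lower bounds, and Sections~\ref{sec:debias}--\ref{sec:alg} the upper bounds. The two parts are independent.

\subsection{Two Hamiltonians with the same marginal}\label{sec:gadget}

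Put $\omega_0=a+b$ and $\tau=(b-a)/4$. Then $aI\le H_K\le bI$ exactly when the spectrum of $K$ lies in $[\omega_0-4\tau,\omega_0+4\tau]$. All contour integrals run over a fixed curve that encloses this interval and lies in the right half-plane, where $g$ is analytic. Let
\[
M_0=\begin{pmatrix}\omega_0&\tau&0\\ \tau&\omega_0&\tau\\0&\tau&\omega_0\end{pmatrix}.
\]
Given energies $\omega_1,\dots,\omega_5\in(\omega_0+2\tau,\omega_0+3\tau)$ and $y\in[0,\infty)^5$, we form an $8\times8$ matrix $M(x_1,x_2,y)$. It consists of the chain $M_0+\operatorname{diag}(x_1,x_2,0)$ and five bath modes. Bath mode $k$ has energy $\omega_k$ and is coupled to the third mode of the chain with strength $\sqrt{y_k}$. For small parameters, the Schur complement formula gives the chain block of $g(M)$ as
\begin{equation}\label{eq:F}
F(x_1,x_2,y)=\frac1{2\pi i}\oint g(z)\Big(z-M_0-\operatorname{diag}\Big(x_1,x_2,\sum_k\frac{y_k}{z-\omega_k}\Big)\Big)^{-1}dz .
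\end{equation}
The right side is analytic on a neighborhood of $0$ in $\mathbb R^7$.

\begin{lem}\label{lem:gadget}
There are energies $\omega_1,\dots,\omega_5$ and a constant $\Lambda\ge1$ with the following property. For every small enough $x>0$, with $y^0=(\Lambda x,\dots,\Lambda x)$, there exist $x'$ and $y^1$ such that
\[
F(0,0,y^0)=F(x,x',y^1),\qquad |x'|\le\Lambda x,\qquad cx\le\max_k|y_k^1-y_k^0|\le\Lambda x .
\]
\end{lem}

\begin{proof}
Write $\zeta=(z-\omega_0)/\tau$. Direct multiplication shows that
\[
\psi(z):=(z-M_0)^{-1}e_3=\frac{(1,\zeta,\zeta^2-1)^\T}{\tau\zeta(\zeta^2-2)},\qquad
\phi(z):=(z-M_0)^{-1}e_2=\frac{(1,\zeta,1)^\T}{\tau(\zeta^2-2)}.
\]
At the origin,
\[
\partial_{x_2}F=\frac1{2\pi i}\oint g\,\phi\phi^\T dz,\qquad
\partial_{y_k}F=D(\omega_k),\qquad D(\omega):=\frac1{2\pi i}\oint\frac{g\,\psi\psi^\T}{z-\omega}\,dz .
\]
We claim that $\partial_{x_2}F$ and the matrices $D(\omega)$, for $\omega\in(\omega_0+2\tau,\omega_0+3\tau)$, span the six-dimensional space of real symmetric $3\times3$ matrices.

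Let $Z$ be symmetric and orthogonal to all of them, and let $h=\psi^\T Z\psi$, a rational function. By the residue theorem, $\langle Z,D(\omega)\rangle$ equals $g(\omega)h(\omega)$ plus a rational function of $\omega$. Since $g$ has infinitely many poles, it is not rational, and so $h\equiv0$. The pairwise products of $1,\zeta,\zeta^2-1$ span the five-dimensional space of polynomials of degree at most four. Up to scale, there is thus exactly one quadratic form vanishing on all $\psi(z)$, and
\[
v^\T Zv=\lambda\,(v_2^2-v_1^2-v_1v_3)
\]
for some $\lambda$. It follows that $\phi^\T Z\phi=\lambda/((z-\omega_0)^2-2\tau^2)$, and therefore
\[
0=\langle Z,\partial_{x_2}F\rangle=\lambda\,\frac{g(\omega_0+\sqrt2\tau)-g(\omega_0-\sqrt2\tau)}{2\sqrt2\tau}.
\]
As $g$ is strictly decreasing, $\lambda=0$. This proves the claim, and the same computation shows that $\partial_{x_2}F\ne0$.

Choose the $\omega_k$ so that $\partial_{x_2}F,D(\omega_1),\dots,D(\omega_5)$ form a basis. The map $(x_1,x_2,y)\mapsto(x_1,F)$ then has a local inverse at the origin, which is $\Lambda$-Lipschitz in the maximum norm for some $\Lambda\ge1$. The point $(x,F(0,0,y^0))$ is at distance $x$ from the image of $(0,0,y^0)$. Its preimage $(x,x',y^1)$ satisfies the equality and both upper bounds.

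For the lower bound, let $Dg$ be the derivative of the matrix function $g$ at $M_0$. Expanding the equality to first order gives
\[
\|Dg[\operatorname{diag}(x,x',0)]\|_2\le C\max_k|y_k^1-y_k^0|+Cx^2 .
\]
In the eigenbasis of $M_0$, the map $Dg$ multiplies each entry by a divided difference of $g$, and none of these vanishes. The left side is therefore at least $cx$.
\end{proof}

\subsection{Hiding the baths}\label{sec:hide}

Fix a small $x>0$. Hypothesis $0$ uses the parameters $(x_1,x_2,y)=(0,0,y^0)$, and hypothesis $1$ uses $(x,x',y^1)$. In both cases $0\le y_k\le\bar y:=2\Lambda x$. Let $q$ be the largest even integer with $5q+2\le\Delta$, and let $n=q^2$. For each hypothesis we define a random matrix $K$.

\emph{The core.} The set $\sV$ consists of three layers with $2$, $q$ and $n$ sites, all of energy $\omega_0$. Every site of the first layer is coupled to every site of the second with strength $\tau/\sqrt{2q}$. Every site of the second layer has $q$ children of its own in the third, coupled to it with strength $\tau/\sqrt q$. Call this matrix $K_\sV$, and let $w_1,w_2,w_3$ be the normalized indicator vectors of the layers. Their span is invariant, and $K_\sV$ acts on it as $M_0$. The other eigenvalues are $\omega_0$ and $\omega_0\pm\tau$. We add $x_1w_1w_1^\T+x_2w_2w_2^\T$ to $K_\sV$.

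\emph{The baths.} For $k\le5$, bath $k$ consists of $n$ groups of $n$ sites of energy $\omega_k$. In each group, independently, one uniformly random site is \emph{active}. The other sites are uncoupled. The $n\times n$ block that couples the third layer to the active sites of bath $k$ is
\[
A_k=\sum_{l=1}^q\xi_{kl}\,\pi_{kl},\qquad \xi_{kl}=\frac{\sqrt{y_k}+(-1)^l\sqrt{\bar y-y_k}}{q},
\]
where the $\pi_{kl}$ are independent uniform permutation matrices. The weights satisfy
\begin{equation}\label{eq:xi}
\sum_l\xi_{kl}=\sqrt{y_k},\qquad\sum_l\xi_{kl}^2=\frac{\bar y}q,\qquad|\xi_{kl}|\le\frac{C\sqrt x}{q}.
\end{equation}
The second sum does not depend on the hypothesis.

We have used $2+q+q^2+5q^4\le\Delta^4$ sites. Any further sites are uncoupled, have energy $\omega_0$, and will be ignored. Each row of $K$ has at most $5q+2$ nonzero entries. Let $K^{(0)}$ be the direct sum of $K_\sV$ and the uncoupled baths. Then $\|K-K^{(0)}\|_\infty\le C\sqrt x$, so $H_K\in\cS(m,\Delta)$ for small $x$.

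Let $\Pi$ be the $n\times n$ matrix with all entries $1/n$. Put $\bar\pi_{kl}=\pi_{kl}-\Pi$ and $\bar A_k=\sum_l\xi_{kl}\bar\pi_{kl}$, so that $A_k=\sqrt{y_k}\,\Pi+\bar A_k$. Set $\varrho^2=32\bar y\ln q/q$, and note that $\varrho^2\ge x/q$. Let $\cG$ be the event that, for every $k$,
\begin{itemize}
\item all partial sums $\sum_{l'\le l}\xi_{kl'}\bar\pi_{kl'}$ have operator norm at most $\varrho$, and
\item no position is occupied by more than four of $\pi_{k1},\dots,\pi_{kq}$.
\end{itemize}
The matrix Hoeffding inequality~\cite{Tro} states that independent centered $n\times n$ matrices with $\|X_l\|_\infty\le\sigma_l$ obey $\mathbb P(\|\sum_lX_l\|_\infty\ge\varrho)\le2n\exp(-\varrho^2/(8\sum_l\sigma_l^2))$. So the first condition fails with probability at most $5q\cdot2n\cdot q^{-4}$. The second fails with probability at most $5n^2\binom q5n^{-5}$. Hence $\mathbb P(\cG)\ge1-11/q$. On $\cG$,
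\begin{equation}\label{eq:cols}
\text{the entries of $\bar A_k$ are $O(\sqrt x/q)$, and its columns have squared norm $O(x/q)$.}
\end{equation}
The prior for each hypothesis is the law of $K$ conditioned on $\cG$.

\begin{prop}\label{prop:hide}
Let $P_h$ be the law of $2N$ independent samples of $\mathcal N(0,g(K))$, averaged over the prior of hypothesis $h$. If $q$ is large enough, and $x$ and
\[
\theta:=\frac{Nx(1+x\ln^4q)}{q^2}
\]
are small enough, all in terms of $a,b$, then $P_0$ and $P_1$ are within total variation distance $1/5$.
\end{prop}

The proof needs an exponential moment bound for permutations.

\begin{lem}\label{lem:perm}
Let $\pi$ be a uniform $n\times n$ permutation matrix, and let $U$ be a real matrix with entries in $[-\frac14,\frac14]$. Then $\E\,e^{\langle U,\pi-\Pi\rangle}\le e^{2\|U\|_2^2/n}$.
\end{lem}

\begin{proof}
Carlen, Lieb and Loss~\cite{CLL} proved that the permanent of an $n\times n$ matrix is at most $n!\,n^{-n/2}$ times the product of the Euclidean norms of its rows. Apply this to the matrix with entries $e^{U_{ij}-\bar U_i}$, where $\bar U_i$ is the mean of row $i$. The expectation is then at most $\prod_i\big(\frac1n\sum_je^{2(U_{ij}-\bar U_i)}\big)^{1/2}$. Now use $e^v\le1+v+v^2$ for $|v|\le1$.
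\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hide}]
We compare both mixtures with the law $P_*$ of $2N$ samples from one Gaussian $\mathcal N(0,\Sigma_0)$. Put $W=\Sigma_0^{-1/2}g(K)\Sigma_0^{-1/2}-I$. If $\|W\|_\infty\le1/2$ always holds, Gaussian integration gives the standard identity
\begin{equation}\label{eq:chi}
1+\chi^2(P_h\|P_*)=\E\det(I-WW')^{-N},
\end{equation}
where primes refer to an independent draw from the same prior.

\emph{Step 1: the reference covariance.} Let $v_k$ be the normalized indicator of the active sites of bath $k$. The span of $w_1,w_2,w_3,v_1,\dots,v_5$ is invariant under $K$, which acts on it as $M(x_1,x_2,y)$. On the orthogonal complement, $K$ is $K^{(0)}$ plus the core--bath couplings $\bar A_k$. For a matrix $X$ on the third layer, extended by zero to $\sV$, define
\[
\mathcal L_k(X)=\frac1{2\pi i}\oint\frac{g(z)}{z-\omega_k}(z-K_\sV)^{-1}X(z-K_\sV)^{-1}dz .
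\]
This map and its adjoint are bounded by $C$ in operator norm. We define $\Sigma_0$ as a direct sum of three blocks:
\begin{itemize}
\item on the span of the $w_i$, the common value of $F$ from Lemma~\ref{lem:gadget};
\item on the rest of $\mathbb R^\sV$, the restriction of $g(K_\sV)+\frac{\bar y}q\sum_k\mathcal L_k(I-\Pi)$;
\item on the bath sites, the diagonal matrix with entries $g(\omega_k)$.
\end{itemize}
It is deterministic and is the same for both hypotheses. Both $\Sigma_0$ and $g(K)$ are within $C\sqrt x$ of $g(K^{(0)})$, so $\Sigma_0\ge cI$ and $\|W\|_\infty\le1/2$.

\emph{Step 2: the blocks of $W$.} The rows of $W$ at inactive sites vanish. For the others, expand the resolvent of $K$ in the core--bath couplings. Only even orders contribute to the diagonal blocks, and only odd orders to the off-diagonal block. Below, $O(\cdot)$ refers to the operator norm and we work on $\cG$.

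(a) On the span of the $w_i$, the core block of $g(K)$ agrees with $\Sigma_0$ exactly. On the rest of $\mathbb R^\sV$ it is $g(K_\sV)+\sum_k\mathcal L_k(\bar A_k\bar A_k^\T)+O(\varrho^4)$. Since $\bar\pi_{kl}\bar\pi_{kl}^\T=I-\Pi$, equation~\eqref{eq:xi} gives $W_{\sV\sV}=W_1+W_2$ with
\[
W_1=\sum_k\Sigma_0^{-1/2}\,\mathcal L_k\Big(\sum_{l\ne l'}\xi_{kl}\xi_{kl'}\bar\pi_{kl}\bar\pi_{kl'}^\T\Big)\Sigma_0^{-1/2}=O(\varrho^2),\qquad W_2=O(\varrho^4).
\]

(b) The block between $\sV$ and the active sites of bath $k$ is
\[
T_k\bar A_k+O(\varrho^3)+f_kv_k^\T .
\]
Here $f_k$ lies in the span of the $w_i$ and has norm $O(\sqrt x)$, while the columns of the first two terms are orthogonal to that span. The matrix $T_k$ is deterministic and has norm $O(1)$. It is the restriction to the third layer of
\[
g(\omega_k)^{-1/2}\,\Sigma_0^{-1/2}\,\frac{g(K_\sV)-g(\omega_k)}{K_\sV-\omega_k}.
\]
The matrix $T_k^\T T_k$ commutes with all permutations of the third layer that preserve the sibling relation. It is therefore a combination of $I$, the average over siblings, and $\Pi$, with coefficients $O(1)$. In particular its absolute row sums are $O(1)$.

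(c) The block on the active sites is $O(\varrho^2)+\sum_{k,k'}O(x)\,v_kv_{k'}^\T$.

\emph{Step 3: the determinant.} Let $\sO$ be the set of sites that are active in both draws, and let $j=|\sO|\le5n$. The determinant in~\eqref{eq:chi} is unchanged if we replace $W,W'$ by their principal submatrices $\tilde W,\tilde W'$ on $\sV\cup\sO$. The power series of the logarithm gives
\[
-\ln\det(I-\tilde W\tilde W')\le\langle\tilde W,\tilde W'\rangle+\|\tilde W\tilde W'\|_2^2\le\langle\tilde W,\tilde W'\rangle+\|\tilde W\|_4^2\|\tilde W'\|_4^2 .
\]
We split $\tilde W$ into three pieces. The core block has rank $O(n)$ and norm $O(\varrho^2)$. The terms containing some $v_k$ have rank $O(1)$ and norm $O(\sqrt{xj/n})$, because the entries of $v_k$ are $n^{-1/2}$. What remains has rank at most $2j$ and norm $O(\varrho)$. Since $x^2/n\le\varrho^4$,
\[
\|\tilde W\|_4^4\le C(n\varrho^8+j\varrho^4).
\]
Next we expand $\langle\tilde W,\tilde W'\rangle$ by blocks. Let $P_k$ project onto the groups of bath $k$ that meet $\sO$, and define
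\[
Z_1=\langle W_1,W'_{\sV\sV}\rangle,\qquad Z_2=\langle W_1',W_2\rangle,\qquad Z_3=2\sum_k\langle\bar A_k,\,T_k^\T T_k\bar A_k'P_k\rangle .
\]
By (a), the core block contributes $Z_1+Z_2+O(n\varrho^8)$. By (b) and the orthogonality noted there, the off-diagonal blocks contribute $Z_3+O(j\varrho^4+jx/n)$. By (c), the block on $\sO$ contributes $O(j\varrho^4)$. Each of $Nx/n$, $N\varrho^4$ and $Nn\varrho^8$ is $O(\theta)$. Hence, on $\cG\cap\cG'$,
\begin{equation}\label{eq:det}
\det(I-WW')^{-N}\le\exp\big(C\theta(1+j)+N(Z_1+Z_2+Z_3)\big).
\end{equation}

\emph{Step 4: exponential moments.} We fix both sets of active sites and take expectations over unconditioned permutations.

For $Z_1$, also fix the primed permutations in $\cG'$. Passing to the adjoint of $\mathcal L_k$, we obtain symmetric matrices $D_k$ of norm $O(\varrho^2)$ such that
\[
3NZ_1=\sum_{k,l}\langle U_{kl},\bar\pi_{kl}\rangle,\qquad U_{kl}=6N\xi_{kl}D_k\sum_{l'<l}\xi_{kl'}\bar\pi_{kl'} .
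\]
Replace $U_{kl}$ by zero whenever its partial sum has norm above $\varrho$. This changes nothing on $\cG$. Now $U_{kl}$ depends only on earlier permutations, and
\[
\|U_{kl}\|_\infty\le CN\varrho^3\sqrt x/q\le CN\varrho^4/\sqrt q\le C\theta/\sqrt q .
\]
Applying Lemma~\ref{lem:perm} to the $5q$ permutations, from last to first, gives $\E[1_{\cG\cap\cG'}e^{3NZ_1}]\le e^{C\theta^2}$. Exchanging the two draws gives the same bound for $Z_2$.

For $Z_3$, again fix the primed permutations in $\cG'$. Then $3NZ_3=\sum_{k,l}\langle U_{kl},\bar\pi_{kl}\rangle$ with the fixed matrices $U_{kl}=6N\xi_{kl}T_k^\T T_k\bar A_k'P_k$. By~\eqref{eq:cols} and (b), their entries are $O(Nx/q^2)=O(\theta)$, and
\[
\|U_{kl}\|_2^2\le CN^2x^2j/q^3\le C\theta^2qj .
\]
Since $n=q^2$, Lemma~\ref{lem:perm} gives $\E[1_{\cG'}e^{3NZ_3}]\le e^{C\theta^2j}$.

We combine the three bounds with~\eqref{eq:det} by H\"older's inequality. The overlap $j$ is binomial, with $5n$ trials of probability $1/n$. Therefore
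\[
1+\chi^2(P_h\|P_*)\le\mathbb P(\cG)^{-2}\,\E\,e^{C\theta(1+j)}\le(1-11/q)^{-2}\exp\big(C\theta+5(e^{C\theta}-1)\big).
\]
This is at most $1.04$ for large $q$ and small $\theta$. Total variation is at most $\frac12\sqrt{\chi^2}$, so each $P_h$ is within $1/10$ of $P_*$.
\end{proof}

\subsection{Lower bounds for Hamiltonian and graph learning}\label{sec:lowerproof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Section~\ref{sec:relation}, a measurement that identifies the hypothesis with probability $2/3$ forces $P_0$ and $P_1$ to be at distance at least $1/3$. By Proposition~\ref{prop:hide}, it needs
\begin{equation}\label{eq:test}
N\ge\frac{c\,\Delta^2}{x(1+x\ln^4\Delta)}.
\end{equation}

Take $x=8\eps$. The block of $H_K$ between the two sites of the first layer is $0$ under hypothesis $0$ and $2\eps I_2$ under hypothesis $1$. An estimate with $\|\hat H-H\|_{\max}\le\eps$ separates these cases, which gives the first term of~\eqref{eq:lower}.

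For the operator norm, observe that the projection of $Kw_3$ onto bath $k$ has length $\sqrt{y_k}$. By Lemma~\ref{lem:gadget}, for some $k$ this length differs by at least $c\sqrt x$ between the hypotheses. It is a Lipschitz function of $H_K$ in operator norm, so we may take $x=C\eps^2$ in~\eqref{eq:test}.

The second term of~\eqref{eq:lower} comes from the usual single-edge argument. Compare $K=\omega_0I$ with $K=\omega_0I+4\eps(e_ie_{i'}^\T+e_{i'}e_i^\T)$, where $\{i,i'\}$ is uniform among $\lfloor m/2\rfloor$ disjoint pairs. With $\Sigma_0=g(\omega_0)I$, the matrix $W$ has norm $O(\eps)$ and is supported on the chosen pair. By~\eqref{eq:chi}, $\chi^2\le e^{CN\eps^2}/\lfloor m/2\rfloor$. For large $m$ this is small unless $N\ge c\eps^{-2}\ln m$. The maximum of the two terms is at least half their sum.
\end{proof}

The last argument, with $\eps=\kappa$, also proves the lower bound in Theorem~\ref{thm:graph}.

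\subsection{Estimating the covariance matrix and debiasing}\label{sec:debias}

From now on $H\in\cS(m,\Delta)$ is the true Hamiltonian and $\Gamma=\Gamma(H)$. Our guesses lie in the convex set
\[
\cK=\{G\text{ real symmetric}:\ \tfrac a2I\le G\le2bI\},
\]
and they need not be sparse. The following bounds are close relatives of those in~\cite{FRS}. We prove them in Appendix~\ref{app}.

\begin{lem}\label{lem:cont}
There are constants $C_0,\alpha>0$ such that, for $G,G'\in\cK$, $u\in[-1,1]$ and $p\in\{2,\infty\}$:
\begin{enumerate}
\item[(i)] $cI\le\Gamma(G)+iu\Omega\le CI$, and $\E_u\Theta_u(G)=G$;
\item[(ii)] $\|\Gamma(G)-\Gamma(G')\|_p$ and $\|\Theta_u(G)-\Theta_u(G')\|_p$ are at most $C_0\|G-G'\|_p$;
\item[(iii)] $\langle G-G',\Gamma(G')-\Gamma(G)\rangle\ge2\alpha\|G-G'\|_2^2$.
\end{enumerate}
\end{lem}

The difference of two heterodyne outcomes is a sample $\mathbf z\sim\mathcal N(0,\Gamma+I)$, whatever $t$ is. From a batch of $n_0$ such samples we form $\hat\Gamma=\frac1{n_0}\sum\mathbf z\mathbf z^\T-I$. Given $G\in\cK$, the \emph{debiased estimate} and its noise are
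\begin{align}
Y&=\E_u\big[2\Theta_u(G)-\Theta_u(G)(\hat\Gamma+iu\Omega)\Theta_u(G)\big],\label{eq:Y}\\
\Xi&=-\E_u\big[\Theta_u(G)(\hat\Gamma-\Gamma)\Theta_u(G)\big].\nonumber
\end{align}
Both are real symmetric, because $\Theta_u$ is Hermitian and $\Theta_{-u}=\overline{\Theta_u}$. We call the batch \emph{$\eta$-good for $G$} if
\[
\|\hat\Gamma-\Gamma\|_{\max}\le\eta,\qquad\|\Xi\|_{\max}\le\eta,\qquad\text{and, when }\eta\le1/\Delta,\quad\|P_\sE\Xi\|_\infty\le\sqrt\Delta\,\eta .
\]

\begin{lem}\label{lem:conc}
Let $\eta\le1$ and $\delta\le1/2$, and let $G\in\cK$ be independent of the batch. If $n_0\ge C\eta^{-2}\ln(m/\delta)$, the batch is $\eta$-good for $G$ with probability at least $1-\delta$.
\end{lem}

\begin{proof}
For any matrix $A$, the centered Gaussian quadratic form $\mathbf z^\T A\mathbf z-\E\,\mathbf z^\T A\mathbf z$ has $L^p$ norm at most $Cp\|A\|_2$. Let $\Xi_1$ be the noise of a single sample. By Lemma~\ref{lem:cont}(i), $\langle A,\Xi_1\rangle$ obeys the same bound. Bernstein's inequality and a union bound over entries give the first two conditions.

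For the third, put $X=P_\sE\Xi_1$. For a real unit vector $v$,
\[
v^\T\E[X^2]v=\sum_{k=1}^{2m}\E\langle P_\sE(e_kv^\T),\Xi_1\rangle^2\le C\sum_k\|P_\sE(e_kv^\T)\|_2^2\le C\Delta .
\]
Each row of $X$ has at most $2\Delta$ nonzero entries. Expanding $X^p$ over paths and applying H\"older's inequality bounds the absolute row sums of $\E X^p$, and hence its norm, by $(C\Delta p)^p$. The inequality $e^v\le v+2\cosh v-1$ now gives
\[
\|\E\,e^{\lambda X}\|_\infty\le1+C\lambda^2\Delta+C\lambda^4\Delta^4\le e^{C\lambda^2\Delta}\qquad\text{for }|\lambda|\le c\Delta^{-3/2}.
\]
By the Ahlswede--Winter bound~\cite{AW}, for $\lambda>0$ the mean of $n_0$ independent copies of $X$ has an eigenvalue above $r$ with probability at most $2m\,(e^{-\lambda r}\|\E\,e^{\lambda X}\|_\infty)^{n_0}$. Take $r=\sqrt\Delta\,\eta$ and $\lambda=c\eta/\sqrt\Delta$, which is admissible when $\eta\le1/\Delta$. The probability is then at most $2me^{-cn_0\eta^2}$. The same holds for $-X$.
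\end{proof}

\begin{defi}
A matrix $G\in\cK$ is \emph{$(s,\mu)$-accurate} if some $G^\circ\in\cK$ satisfies $\|G^\circ-H\|_\infty\le s$ and $\|G-G^\circ\|_2^2\le\mu$.
\end{defi}

\begin{lem}[Debiasing]\label{lem:debias}
If $G$ is $(s,\mu)$-accurate, then $Y=H+\Xi-Q_1-Q_2$ with real matrices $Q_1,Q_2\ge0$ such that $\|Q_1\|_\infty\le Cs^2$ and $\tr Q_2\le C\mu$.
\end{lem}

\begin{proof}
Let $D_u=\Theta_u(G)-\Theta_u(H)$ and $Q=\E_u[D_u(\Gamma+iu\Omega)D_u]$. This matrix is real and positive semidefinite. Expanding the product and using $\E_u\Theta_u(H)=H$ gives $Y=H+\Xi-Q$.

Write $D_u=D_u'+D_u''$ with $D_u'=\Theta_u(G^\circ)-\Theta_u(H)$. By Lemma~\ref{lem:cont},
\[
Q\le C\,\E_uD_u^2\le2C\,\E_u\big[(D_u')^2+(D_u'')^2\big]\le\sigma I+Q',
\]
where $\sigma=O(s^2)$, $Q'\ge0$ and $\tr Q'=O(\mu)$. Let $Q_2$ be the positive part of $Q-\sigma I$, and let $Q_1=Q-Q_2$. Then $0\le Q_1\le\sigma I$, and Weyl's monotonicity principle gives $\tr Q_2\le\tr Q'$.
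\end{proof}

\subsection{Pruning and the penalized free energy}\label{sec:prune}

The noise $\Xi$ has small entries but may have a large operator norm, so $Y$ must be made sparse.

\begin{defi}[Pruning]
Given a symmetric $Y$, scan the unordered pairs of distinct modes in decreasing order of $|Y|_{ij}$. Retain a pair if each endpoint so far belongs to fewer than $2\Delta$ retained pairs. The matrix $\Prune(Y)$ keeps the diagonal blocks and the retained blocks of $Y$, and is zero elsewhere.
\end{defi}

\begin{lem}[Pruning]\label{lem:prune}
Let $A,Y,Q_1,Q_2$ be real symmetric, with $A=P_\sE A$, $\|Q_1\|_\infty\le\sigma$, $Q_2\ge0$ and $\tr Q_2\le\mu$. Suppose that $|Y-A|_{ij}\le\zeta+|Q_1|_{ij}+|Q_2|_{ij}$ for all $i,j$. Then $\Prune(Y)=A+S+B$, with $S,B$ real symmetric and
\[
\|S\|_{\rm row}\le C(\Delta\zeta+\sqrt\Delta\,\sigma),\qquad\|B\|_1\le C\sqrt\Delta\,\mu,\qquad\|B\|_{\rm sum}\le C\Delta\mu .
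\]
\end{lem}

\begin{proof}
Let $\mathsf F$ be the union of $\sE$ and the retained pairs. It has at most $3\Delta$ elements per row. For a nonnegative symmetric $m\times m$ array $z$, put
\[
r_i(z)=\Big(\sum_{j:(i,j)\in\mathsf F}z_{ij}^2\Big)^{1/2},\qquad
\mathcal M(z)_{ij}=1_{\mathsf F}(i,j)\Big(z_{ij}+\frac{r_i(z)+r_j(z)}{\sqrt\Delta}\Big).
\]
We claim that $|\Prune(Y)-A|_{ij}\le\mathcal M(z)_{ij}$ for $z_{ij}=|Y-A|_{ij}$. This is clear except on edges that were not retained. For such an edge, one endpoint, say $i$, belongs to $2\Delta$ retained pairs $(i,k)$ with $|Y|_{ik}\ge|Y|_{ij}$. At least $\Delta$ of these lie outside $\sE$, where $|Y|_{ik}=z_{ik}$. So $|Y|_{ij}\le r_i(z)/\sqrt\Delta$, and $|A|_{ij}\le z_{ij}+|Y|_{ij}$ proves the claim.

The map $\mathcal M$ is monotone and subadditive. Dividing each block proportionally, we can write $\Prune(Y)-A=S+B$ with $|S|\le\mathcal M(\zeta+|Q_1|)$ and $|B|\le\mathcal M(|Q_2|)$. Since $r_i(\zeta+|Q_1|)\le\sqrt{3\Delta}\,\zeta+\sqrt2\,\sigma$, Cauchy--Schwarz gives the bound on $S$.

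Let $p_i$ be the trace of the $i$th diagonal block of $Q_2$. Positivity gives $|Q_2|_{ij}^2\le p_ip_j$. With $r_i=r_i(|Q_2|)$, we obtain
\[
\sum_ir_i\le\sum_i\sqrt{p_i}\Big(\sum_{j:(i,j)\in\mathsf F}p_j\Big)^{1/2}\le\sqrt{3\Delta}\,\mu .
\]
By the form of $\mathcal M$, we can split $B=B'+B''$, where block row $i$ of $B'$ and block column $i$ of $B''$ have Frobenius norm at most $3r_i$. Each such row or column has rank at most $2$ and at most $3\Delta$ nonzero blocks. Thus $\|B\|_1\le C\sum_ir_i$ and $\|B\|_{\rm sum}\le C\sqrt\Delta\sum_ir_i$.
\end{proof}

To return from these norms to the Frobenius norm, we use the empirical free energy and a penalty:
\[
\Phi(G)=2\ln\tr e^{-R^\T GR}+\langle G,\hat\Gamma\rangle,\qquad \cP(X)=C_0s\|X\|_1+\eta\|X\|_{\rm sum}.
\]
The first term of $\Phi$ equals $\ln\det((\Gamma(G)+i\Omega)/2)$, and $\nabla\Phi(G)=\hat\Gamma-\Gamma(G)$. Penalties of this form appear in~\cite{RSV}, and the next proof is the basic inequality of the lasso~\cite{BvdG}.

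\begin{lem}[Penalized free energy]\label{lem:pen}
Let $\tilde G=H+S+B$ with $S,B$ real symmetric and $\|S\|_\infty\le s\le a/2$, and let $\|\hat\Gamma-\Gamma\|_{\max}\le\eta$. If $G^+\in\cK$ minimizes $\Phi(G)+\cP(G-\tilde G)$ over $\cK$ to within $\alpha\eta^2$, then $G^+$ is $(s,\,2\cP(B)/\alpha+\eta^2)$-accurate.
\end{lem}

\begin{proof}
Let $G^\circ=H+S\in\cK$ and $X=G^+-G^\circ$. We have $\nabla\Phi(G^\circ)=(\hat\Gamma-\Gamma)+(\Gamma-\Gamma(G^\circ))$. By Lemma~\ref{lem:cont}(ii) and duality of norms, $|\langle\nabla\Phi(G^\circ),X\rangle|\le\cP(X)$. Lemma~\ref{lem:cont}(iii) and the near-optimality of $G^+$ then give
\[
\alpha\|X\|_2^2-\cP(X)\le\Phi(G^+)-\Phi(G^\circ)\le\cP(B)-\cP(X-B)+\alpha\eta^2 .
\]
Since $\cP(X)\le\cP(X-B)+\cP(B)$, it follows that $\alpha\|X\|_2^2\le2\cP(B)+\alpha\eta^2$.
\end{proof}

\subsection{Learning the Hamiltonian and the graph}\label{sec:alg}

We treat three settings together. In setting (U) nothing is known about the graph, and we put $\nu=\Delta$. In setting (K) the graph is known, and in setting (T) all edges have $|H|_{ij}\ge\kappa$. In these two we put $\nu=\sqrt\Delta$. The constant $L$ in Algorithm~\ref{alg} is fixed by Proposition~\ref{prop:round}.

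\begin{algorithm}[h]
\caption{One round of debiasing, pruning and refitting}\label{alg}
\begin{algorithmic}[1]
\State Input: a guess $G\in\cK$, a noise level $\eta$, and the estimate $\hat\Gamma$ from a fresh batch. Set $s=L\nu\eta$.
\State Compute $Y$ from~\eqref{eq:Y}.
\State In (U) set $Y'=Y$. In (K) set $Y'=P_\sE Y$. In (T) obtain $Y'$ by zeroing the off-diagonal blocks with $|Y|_{ij}<\kappa/2$.
\State Set $\tilde G=\Prune(Y')$.
\State Output a minimizer $G^+$ of $\Phi(\cdot)+\cP(\cdot-\tilde G)$ over $\cK$, to within $\alpha\eta^2$.
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:round}
There are constants $L\ge1$ and $c_0\le1$ such that the following holds. Let $\eta\le c_0/(\nu\sqrt\Delta)$, and in setting (T) let also $\eta\le\kappa/4$. If $G$ is $(2s,\mu)$-accurate and the batch is $\eta$-good for $G$, then $G^+$ is $(s,\gamma\mu+\eta^2)$-accurate, where
\[
\gamma=\frac{\nu\sqrt\Delta\,\eta}{8c_0}\le\frac18 .
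\]
\end{prop}

\begin{proof}
Lemma~\ref{lem:debias} gives $Y=H+\Xi-Q$ with $Q=Q_1+Q_2$. In setting (U) we apply Lemma~\ref{lem:prune} with $A=H$ and $\zeta=\eta$.

In the other two settings we take $A=H+P_\sE\Xi$ and claim that $|Y'-A|_{ij}\le3|Q|_{ij}$. Only two cases need an argument, both in (T). If an edge is zeroed, then $|A|_{ij}\ge3\kappa/4$ and $|A-Q|_{ij}<\kappa/2$, so $|A|_{ij}\le3|Q|_{ij}$. If a non-edge is kept, then $|Y|_{ij}\ge\kappa/2$ and $|\Xi|_{ij}\le\kappa/4$, so $|Y|_{ij}\le2|Q|_{ij}$. Lemma~\ref{lem:prune} therefore applies to $3Q_1$ and $3Q_2$ with $\zeta=0$. Moreover $\|A-H\|_\infty\le\sqrt\Delta\,\eta$, because $\eta\le1/\Delta$.

In every setting we obtain $\tilde G=H+S+B$ with
\[
\|S\|_\infty\le C_1(\nu\eta+\sqrt\Delta\,s^2),\qquad\cP(B)\le C_1(s\sqrt\Delta+\eta\Delta)\mu,
\]
where $C_1\ge1$ does not depend on $L$ or $c_0$. Take $L=2C_1$. Since $\sqrt\Delta\,s\le Lc_0$, a small $c_0$ ensures that $\|S\|_\infty\le s\le a/2$. Also $\cP(B)\le C_1(L+1)\nu\sqrt\Delta\,\eta\mu$, which is at most $\alpha\gamma\mu/2$ for small $c_0$. Lemma~\ref{lem:pen} completes the proof.
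\end{proof}

\begin{prop}\label{prop:iter}
Let $\eta_0$ satisfy the conditions of Proposition~\ref{prop:round}, let $J\ge0$ and put $\eta_J=2^{-J}\eta_0$. With
\[
O\big((\eta_0^{-2}\ln m+\eta_J^{-2})\ln(m/\delta)\big)
\]
copies and $O(\ln m)+J$ rounds, we obtain $G\in\cK$ with $\|G-H\|_\infty\le3L\nu\eta_J$, with probability at least $1-\delta$.
\end{prop}

\begin{proof}
The initial guess $aI$ is $(0,2mb^2)$-accurate. Run $r$ rounds at level $\eta_0$. If all batches are good, the result is $(L\nu\eta_0,\,2mb^2\gamma^r+2\eta_0^2)$-accurate. Since $\gamma\le1/8$ and $\gamma^2\le Cm^3\eta_0^2$, some $r=O(\ln m)$ makes it $(L\nu\eta_0,3\eta_0^2)$-accurate.

Now run one round at each level $\eta_j=2^{-j}\eta_0$, for $j=1,\dots,J$. Because $\frac18\cdot3\eta_{j-1}^2+\eta_j^2\le3\eta_j^2$, round $j$ produces an $(L\nu\eta_j,3\eta_j^2)$-accurate matrix. The final operator norm error is at most $L\nu\eta_J+2\eta_J$.

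We apply Lemma~\ref{lem:conc} with failure probability $\delta/(2r)$ in each of the first $r$ rounds, and $2^{j-J}\delta/4$ in round $j$. These sum to at most $\delta$. The sizes of the last $J$ batches sum to $O(\eta_J^{-2}\ln(m/\delta))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Work in setting (U) with $\eta_0=c_0\Delta^{-3/2}$. The least $J\ge0$ with $3L\Delta\eta_J\le\eps$ gives the operator norm statement.

For the entrywise statement, first find $G$ with $\|G-H\|_\infty\le c\sqrt\eps$. This costs $O((\Delta^3\ln m+\Delta^2/\eps)\ln(m/\delta))$ copies. Then output the debiased estimate $Y$ from a fresh $(\eps/2)$-good batch. By Lemma~\ref{lem:debias} with $\mu=0$, we have $\|Y-H\|_{\max}\le\eps/2+Cc^2\eps$, which is at most $\eps$ for small $c$.

Forming the matrices $\hat\Gamma$ takes $O(Nm^2)$ operations. By Lemma~\ref{lem:cont}(i), the integrand in~\eqref{eq:Y} is analytic in $u$ on a fixed neighborhood of $[-1,1]$. Gaussian quadrature therefore converges exponentially, and its error can be absorbed in $\Xi$. Pruning requires one sort. The last step of a round minimizes an explicit Lipschitz convex function over $\cK$, whose inner and outer radii are at least $c$ and at most $C\sqrt m$. The ellipsoid method~\cite{GLS} does this in $\mathrm{poly}(m,\ln(1/\eta))$ operations.
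\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
In settings (K) and (T), Proposition~\ref{prop:iter} gives $\|G-H\|_\infty\le3L\sqrt\Delta\,\eta_J$. Debias once more with a fresh $\eta_J$-good batch. If $\eta_0\le c_1/\Delta$ for a small constant $c_1\le c_0$, then
\[
\|Y-H\|_{\max}\le\eta_J+C\Delta\eta_J^2\le2\eta_J .
\]
For (i), take $\eta_0=\min\{c_1/\Delta,\kappa/5\}$ and $J=0$. The edges are then exactly the pairs $i\ne j$ with $|Y|_{ij}\ge\kappa/2$. For (ii), take $\eta_0=c_1/\Delta$ and the least $J$ with $2\eta_J\le\eps$. The running time is bounded as before, and the lower bound was proved in Section~\ref{sec:lowerproof}.
\end{proof}

\begin{rem}[Small degrees]\label{rem:small}
In setting (U), the first $r$ rounds can share one batch of size $e^{O(\ln^2\Delta)}\ln(m/\delta)$. To see this, add the convex constraint $\|G\|_{\rm row}\le2b\sqrt\Delta$ to $\cK$. The comparison point $H+S$ of Lemma~\ref{lem:pen} satisfies it, since $\|H\|_{\rm row}\le b\sqrt{2\Delta}$ and, in this setting, $\|S\|_{\rm row}\le s\le a/2$.

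In the notation of Appendix~\ref{app}, the function $1/\varphi_u(v)=\sinh v/(v(\cosh v+u\sinh v))$ is analytic and bounded, uniformly in $u$, on a fixed neighborhood of $[-2b,2b]$. Truncating its Chebyshev series at degree $O(\ln\Delta)$ gives a Hermitian matrix
\[
\tilde\Theta_u=\sum_kp_{u,k}\,G(i\Omega G)^k\quad\text{with}\quad\|\tilde\Theta_u-\Theta_u(G)\|_\infty\le s,\qquad\|\tilde\Theta_u\|_{\rm row}\le e^{O(\ln^2\Delta)},
\]
and $\tilde\Theta_{-u}=\overline{\tilde\Theta_u}$. Use it in place of $\Theta_u(G)$. Lemma~\ref{lem:debias} still holds, with the approximation error included in $D_u'$. The noise now obeys $\|\Xi\|_{\max}\le e^{O(\ln^2\Delta)}\|\hat\Gamma-\Gamma\|_{\max}$ for all guesses at once, so independence is not needed. For fixed $\Delta$ the total is $O(\eps^{-2}\ln(m/\delta))$ copies.
\end{rem}

\appendix
\section{Spectral and continuity bounds}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:cont}]
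(i) The matrix $\mathcal J=G^{1/2}i\Omega G^{1/2}$ is Hermitian and invertible, with $\|\mathcal J\|_\infty\le2b$. Since $iG\Omega=G^{1/2}\mathcal JG^{-1/2}$, equation~\eqref{eq:Gamma} gives
\[
\Gamma(G)+iu\Omega=G^{-1/2}\varphi_u(\mathcal J)G^{-1/2},\qquad\varphi_u(v)=v(\coth v+u).
\]
For real $v$ and $|u|\le1$ we have $e^{-2|v|}\le\varphi_u(v)\le1+2|v|$, which proves the two-sided bound. Moreover
\[
\E_u\frac1{\varphi_u(v)}=\frac1{2v}\ln\frac{\coth v+1}{\coth v-1}=1,
\]
so $\E_u\Theta_u(G)=G$.

(ii) The expansion $v\coth v=\sum_{k\in\mathbb Z}v/(v-i\pi k)$, summed symmetrically, gives $\Gamma(G)=\sum_k(G+\pi k\Omega)^{-1}$. Hence
\[
\Gamma(G)-\Gamma(G')=\sum_{k\in\mathbb Z}(G+\pi k\Omega)^{-1}(G'-G)(G'+\pi k\Omega)^{-1}.
\]
The Hermitian part of $G+\pi k\Omega$ is $G$, so its inverse has norm at most $2/a$. For $\pi|k|\ge4b$ the norm is also at most $2/(\pi|k|)$. The series is therefore bounded by $C\|G-G'\|_p$. With $X=\Gamma(G')-\Gamma(G)$, the identity
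\begin{equation}\label{eq:res}
\Theta_u(G)-\Theta_u(G')=\Theta_u(G)X\Theta_u(G')
\end{equation}
and part (i) give the bound for $\Theta_u$.

(iii) Averaging~\eqref{eq:res} gives $G-G'=\E_u[\Theta_u(G)X\Theta_u(G')]$, so $\|G-G'\|_2\le C\|X\|_2$. Both precision matrices are at least $cI$, and therefore
\[
\langle G-G',X\rangle=\E_u\tr[\Theta_u(G)X\Theta_u(G')X]\ge c\|X\|_2^2\ge2\alpha\|G-G'\|_2^2 .\qedhere
\]
\end{proof}

\end{document}
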